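# The Price of Interval Hessians: Dimension-Dependent Lower Bounds for Hessian Reuse in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval-Hessian methods, such as the INTHOP algorithm of Kumar et al., shift the Hessian enough to convexify its interval enclosure on a box, and reuse the shifted matrix inside that box. We determine what it costs to save Hessians in this way. For a function on $\mathbb R^n$ with $L$-Lipschitz Hessian and initial gap $\Delta$, put $T=\sqrt L\,\Delta\,\epsilon^{-3/2}$. Suppose that an $\epsilon$-stationary point must be found with $H\le cT$ Hessians, where $c$ is a small constant.

With cubes, uniform shifts and Armijo step lengths at most one, as in INTHOP, the best worst-case iteration count is $\Theta(n^{3/2}T^2/H+T^{4/3})$ for Armijo constants up to $1/2$. The lower bound holds for every choice of interval sizes, even with exact ranges and exact interval eigenvalues. Other box shapes can at best replace $n^{3/2}$ by $n$. For $n\ge T$, nonuniform diagonal shifts give no further gain. If a Hessian is priced at $n$ gradients, these line-search methods therefore cost $\Omega(nT)$, whereas lazy Newton costs $O(\sqrt n\,T+n)$.

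For uniform shifts with arbitrary step lengths and momentum, and $n\ge T$, we prove the lower bound $\Omega(\min\{n,\ n^{3/4}T^{3/2}H^{-1/2}\})$ for cubes, with $n^{1/2}$ in place of $n^{3/4}$ for arbitrary boxes. These bounds are attained when the second term is the smaller, provided that non-cubical boxes may be chosen in hindsight.

## 1. Introduction

This article concerns the cost of finding a point with $\|\nabla f(x)\|\le\epsilon$ for the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $\nabla^2f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. The natural unit of work is $T=\sqrt L\,\Delta\,\epsilon^{-3/2}$. When gradients and Hessians are counted together, a Hessian is usually priced at $n$ gradients.

Three kinds of second-order method set the standard. Cubic regularization [3] needs $O(T)$ iterations, but evaluates a Hessian in each and so costs $O(nT)$. Lazy Newton [4] refreshes the Hessian on a schedule and costs $O(\sqrt n\,T+n)$. The accelerated method of Adil et al. [5] needs $\tilde O(T^{3/2}H^{-1/2})$ gradients with $H\le T$ Hessians, in any dimension, and costs $\tilde O(n^{1/3}T+n)$.

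Kumar et al. [1] proposed a fourth approach, INTHOP. It encloses each Hessian entry on a cube, bounds the least eigenvalue of the resulting interval matrix, and adds the corresponding $\alpha$BB shift [2]. The shifted matrix is kept until the iterates leave the cube. The method needs no Lipschitz constant, and most of its iterations need no factorization. Its authors give a convergence analysis without a rate. Their experiments show that performance depends strongly on the interval size and the eigenvalue bound, which raises the question of how much better choices could achieve.

The standard lower bounds do not answer this question. Carmon et al. [6] proved that $\Omega(T)$ local queries are necessary. Cartis et al. [7] proved a bound of that order for a class of shifted Newton methods. Wu et al. [8] give lower bounds for the gradient–Hessian trade-off of general algorithms. Bounds for general algorithms cannot exceed the dimension-free guarantee of [5]. Entrywise enclosures are known to lose spectral information [9, 10], but we know of no earlier result that turns this loss into a dimension-dependent iteration bound.

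*We show that the entrywise enclosure alone cancels the worst-case benefit of reuse for line-search methods of the INTHOP type.* The bounds hold even for a method that knows $f$ in advance. Long steps and momentum reduce the penalty, but it remains polynomial in $n$.

The proofs combine a construction that forces a large shift on every box covering substantial progress with a function on which that progress cannot be skipped. Several tools are borrowed. Functions that release their variables in sequence come from [6]. Chains of stiff blocks appear in sharp first-order lower bounds [11]; see also [12]. The random tensor estimate is standard [13], and Lemma 4 uses the weighting argument of Combes and Thomas [14]. The accelerated upper bound adapts the heavy-ball analysis of Marumo and Takeda [15], with restarts as in [16] and a frozen Hessian metric as in [5].

Section 2 fixes notation. Section 3 defines the methods, the hard functions and the matching algorithm. Section 4 proves the bounds, Section 5 compares them with other algorithms, and Section 6 concludes.

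## 2. Notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|s\|_B^2=s^\top Bs$. The class $\mathcal F$ consists of the functions described below (1.1). It places no bound on $\|\nabla^2f\|$. All methods start at $x_0=0$, and $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$.

A box is a product of compact intervals, possibly degenerate. The *interval Hessian* $[\nabla^2f](X)$ is the set of symmetric matrices whose entries lie in the exact ranges, over the box $X$, of the corresponding entries of $\nabla^2f$. Every enclosure computed by interval arithmetic contains it.

We fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

## 3. Methodology

### 3.1. Classes of Methods

A diagonal matrix $D\succeq0$ is a *valid shift* on $X$ if $G+D\succeq0$ for all $G\in[\nabla^2f](X)$. It is *uniform* if $D=\sigma I$.

A *run* is a sequence $x_0,\dots,x_K$ whose indices $0,\dots,K-1$ are divided into consecutive *epochs*. Epoch $t$ has a box $X_t$ containing its iterates, a valid shift $D_t$ on $X_t$, and a matrix
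$$B_t=\nabla^2f(\hat x_t)+D_t\succ0,$$
where $\hat x_t$ is its first iterate. The last step of an epoch may leave the box. Each iteration costs one gradient and each epoch one Hessian. The run is *successful* if $\|g_K\|\le\epsilon$.

Fix $\eta\in(0,1)$. A *line-search run* satisfies
$$s_k=-\theta_kB_t^{-1}g_k,\qquad 0<\theta_k\le1,\qquad f(x_{k+1})\le f(x_k)+\eta\,g_k^\top s_k.$$
Consequently,
$$f(x_k)-f(x_{k+1})\ge\eta\,s_k^\top B_ts_k.\tag{3.1}$$

A *span run* need only satisfy $x_k\in\mathcal V_k$, where $\mathcal V_0=\{0\}$ and
$$\mathcal V_{k+1}=\mathcal W_k+B_t\mathcal W_k+B_t^{-1}\mathcal W_k,\qquad \mathcal W_k=\mathcal V_k+\mathbb Rg_k.\tag{3.2}$$
This includes all line-search runs. It also allows arbitrary step lengths, momentum, preconditioned conjugate gradients, and L-BFGS initialized with $B_t^{-1}$.

We distinguish three settings and attach a factor $\chi$ to each.

| Setting | Boxes | Shifts | $\chi$ |
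|---|---|---|---|
| (a) | cubes | uniform | $n^{3/2}$ |
| (b) | arbitrary | uniform | $n$ |
| (c) | arbitrary | diagonal | $n$ |

INTHOP:F, INTHOP:A1 and INTHOP:A2, with any of the three eigenvalue bounds of [1] and the unit trial step used there, produce line-search runs in setting (a).

### 3.2. Illustrative Example

Take $f=\frac M2(x_1-x_2)^2+\frac16(x_1-x_2)^3$ on the square of side $\delta\le M$ centered at the origin. This function is convex on the square. Its interval Hessian nevertheless contains
$$\begin{pmatrix}M-\delta&-M-\delta\\-M-\delta&M-\delta\end{pmatrix},$$
which has eigenvalue $-2\delta$ along $(1,1)$. A valid shift therefore damps motion in a direction along which $f$ has no curvature. The next construction magnifies this effect with the dimension.

### 3.3. Construction of the Hard Functions

We work with tolerance $1$ and rescale later. Let $n\ge4$, let $N=\lfloor n/4\rfloor$, and let $J\ge2$ be even. Let $C_0\ge45$ be an absolute constant, large enough for the two functions defined below.

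A *core* is a smooth function $F(u,y)$ on $\mathbb R\times\mathbb R^{n-2N}$ with three properties:

- its Hessian is $C_0$-Lipschitz;
- $F(0)-\inf F\le C_0J$;
- it is the sum of a convex quadratic in $y$ and a function with Hessian norm at most $C_0$.

#### 3.3.1. The ramp

Put $\phi(u)=-2\int_0^u(1-\Psi(\xi-J))\,d\xi$. This function is convex, is bounded below by $-2(J+1)$, and has slope $-2$ for $u\le J$. The *ramp* $F(u,y)=\phi(u)+\cos y_1$ is a core.

#### 3.3.2. The chain

Let $h\ge1$ be an integer with $3hJ\le n/2$. Choose disjoint coordinate blocks $y_1,\dots,y_J\in\mathbb R^{3h}$ of $y$ and ignore its other coordinates. Let $\Gamma$ be the Laplacian of the path on $3h$ vertices, and put $A=I+9h^2\Gamma$. Let $b$ and $\tilde b$ be the unit vectors obtained by normalizing the indicators of the first $h$ and the last $h$ vertices.

The matrix $A$ has eigenvalue $1$ on constant vectors. Its other eigenvalues are at least $1+36h^2\sin^2(\pi/(6h))\ge5$. Hence
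$$\|A^{-1}\|\le1,\qquad \tilde b^\top A^{-1}\tilde b\ge\tfrac13,\qquad \tilde b^\top A^{-1}b\ge\tfrac13-\tfrac15>\tfrac18.\tag{3.3}$$

For $1\le j\le J$, define
$$\rho(y_j)=\tilde b^\top y_j-\tfrac1{16}\sqrt{1+\|y_j\|^2},\qquad a_j=\Psi(\rho(y_j)).$$
Set $a_j=1$ for $j\le0$ and $a_j=0$ for $j>J$. Block $j$ is *closed* if $\rho(y_j)<0$ and *open* otherwise. A zero block is closed, and $a_j$ vanishes near any point where block $j$ is closed. By convention, block $0$ is always open.

Let $p(u)=\Psi(u+1)-\Psi(u)$. This function is nonnegative, vanishes for $|u|\ge1$, and has integer translates summing to one. Let $\omega(u)=\Psi(3-2|u|)$, and put
$$U=\sum_{j\in\mathbb Z}a_j\,p(u-j),\qquad W=\sum_{j=1}^J\omega(u-j)\Big(\frac\pi2+\arctan b^\top y_j\Big).$$
Only boundedly many terms are nonzero near any point, so $|\partial_u(UW)|\le C_1$ for an absolute constant $C_1$. With $\kappa_1=2\cdot10^5$ and $\kappa_2=2(1+\kappa_1C_1)$, the *chain* is
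$$F(u,y)=\frac12\sum_{j=1}^Jy_j^\top Ay_j+\kappa_2\int_0^u\big(1-2U(\xi,y)\big)\,d\xi-\kappa_1UW.\tag{3.4}$$
Lemma 1 shows that it is a core. A new block can be set in motion only when $u$ is near its index, so the iterates must visit the whole range of $u$.

#### 3.3.3. Lifting to $\mathbb R^n$

Write $x=(x',x'',y)$ with $x',x''\in\mathbb R^N$, and define linear maps
$$v(x)=\frac{x'+x''}{\sqrt2},\qquad z(x)=\frac{x'-x''}{\sqrt2},\qquad u(x)=e^\top v(x).$$
In setting (a), take $e=(1,0,\dots,0)$ and $\bar\chi=N^{3/2}$. In settings (b) and (c), take $e=(1,\dots,1)/\sqrt N$ and $\bar\chi=N$. In every setting, $\bar\chi\ge\chi/23$.

There is a symmetric trilinear form $S$ on $\mathbb R^N$ with all coefficients $S_{ijl}=\pm N^{-1/2}$ and norm at most $22$ (Appendix A). For a sufficiently large absolute constant $C_2$, let $M=C_2n^3J^4$. The *lift* of a core $F$ is
$$f(x)=F(u,y)+q(z),\qquad q(z)=\frac M2\|z\|^2+\frac16\,\Psi\Big(2-\frac{\|z\|^2}{(1+NJ)^2}\Big)S(z,z,z).\tag{3.5}$$

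**Theorem 1.** *Let $f$ be the lift of a core in one of the three settings.*

*(i) Its Hessian is $L_0$-Lipschitz for an absolute constant $L_0\ge C_0^2$. Moreover, $\nabla^2f\succeq-C_0I$, $q(z)\ge M\|z\|^2/4$, and $f(0)-\inf f\le C_0J$.*

*(ii) Let $32C_0\le R\le J$. Let $X$ be a box and $D$ a valid shift on it, both permitted by the setting. Suppose that $X$ contains a point $\hat x$ with $\|z(\hat x)\|\le1$, and two points whose $u$-coordinates differ by at least $R$. Then $B=\nabla^2f(\hat x)+D$ satisfies*
$$s^\top Bs\ge\frac{\bar\chi R}{16}\,u(s)^2-14RN\|z(s)\|^2\qquad\text{for all }s.\tag{3.6}$$
*If $D=\sigma I$, then $\sigma\ge\bar\chi R/16$.*

*Proof.* See Appendix A. ∎

### 3.4. Algorithm Structure

The following algorithm gives the matching upper bounds. It is stated in units where $L=\epsilon=1$, so that $\Delta=T$. Its parameters are a factor $\chi\ge1$ and an integer budget $1\le H\le T$.

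**Algorithm 1.** Put $R=128T/H$. While the current point $x$ has $\|\nabla f(x)\|>1$, perform the following *round*.

1. If this is the first round, or the path traveled since the last refresh is longer than $R$, refresh by setting
$$\hat x=x,\quad \ell=\max\{0,-\lambda_{\min}(\nabla^2f(\hat x))\},\quad \sigma=2\ell+2\chi R,\quad B=\nabla^2f(\hat x)+\sigma I.$$
2. Put $d=-B^{-1}\nabla f(x)$. The *damped step* is $s=\theta d$ with $\theta=\min\{1,R/\|d\|\}$.
3. **Variant LS.** Take the damped step.

   **Variant HB.** If $\|d\|_B>\frac14$, take the damped step. Otherwise put $w_0=x$, $d_0=0$, $m=\lceil\sqrt\sigma\rceil$, and for $i=0,\dots,m-1$ compute
$$d_{i+1}=d_i-B^{-1}\nabla f(w_i),\qquad w_{i+1}=w_i+d_{i+1}.$$
As soon as $\|d_{i+1}\|_B>\frac14$, end the round at whichever of $w_i,w_{i+1}$ has the smaller value. If this never occurs, end it at $w^*=\bar w+d_m/m$, where $\bar w=\frac1m\sum_{i<m}w_i$.

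## 4. Worst-Case Complexity

We first show that a successful run must pass through $J/2$ phases, and then bound the number of iterations spent in them.

Let $J$ be the largest even integer not exceeding $T/(C_0\sqrt{L_0})$. If $f$ is a lift, then $(\epsilon/\beta)f(\beta x)$ with $\beta=\sqrt{L/(L_0\epsilon)}$ belongs to $\mathcal F$. This rescaling preserves every class of runs and turns tolerance $1$ into tolerance $\epsilon$. It therefore suffices to study lifts.

In the lower bounds we put
$$R=\lfloor J/(4H)\rfloor.$$
For $1\le H\le cT$ with $c$ small enough,
$$J=\Theta(T),\qquad 6J\le T,\qquad 32C_0\le R\le J,\qquad HR\ge J/8.\tag{4.1}$$

**Lemma 1.** *The chain is a core. If $\|\nabla F(u,y)\|\le1$, then block $J$ is open.*

*Proof.* We have $U=1$ for $u\le0$, $U=0$ for $u\ge J+1$, $0\le U\le1$, and $0\le W\le4\pi$. Hence $F(0)\le0$ and $F\ge-\kappa_2(J+1)-4\pi\kappa_1$.

Put $P(u)=\int_{-\infty}^up\in[0,1]$. The integral in (3.4) equals
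$$\int_0^u(2\Psi-1)-2\sum_{j=1}^Ja_jP(u-j).$$
Near any point, all but three of the factors $P(u-j)$ are constant. The terms with constant factors depend on disjoint blocks. The first three derivatives of each $a_j$ are bounded by absolute constants. Thus the second and third derivatives of the integral, and those of $UW$, are bounded by absolute constants. So $F$ is a core.

Now suppose $\|\nabla F\|\le1$. Since $\partial_uF=\kappa_2(1-2U)-\kappa_1\partial_u(UW)$, we have $\frac14\le U\le\frac34$. Take $1\le j\le J$ with $|u-j|<1$. Then
$$\nabla_{y_j}F=Ay_j-\gamma_1b-\gamma_2\nabla\rho(y_j),\qquad \gamma_1=\frac{\kappa_1U}{1+(b^\top y_j)^2},\qquad \gamma_2\ge0,$$
and $\|\nabla\rho-\tilde b\|\le\frac1{16}$. Put $\mu=\gamma_1+\frac{17}{16}\gamma_2$. Solving for $y_j$ and using (3.3) gives
$$\|y_j\|\le\mu+1,\qquad \tilde b^\top y_j\ge\frac\mu8-1,\qquad \rho(y_j)\ge\frac{\mu-18}{16}.$$
If $\rho(y_j)<1$, then $\mu<34$ and $\|y_j\|<35$. This gives $\gamma_1>\kappa_1/4904>34$, contradicting $\gamma_1\le\mu$. Therefore $a_j=1$.

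Since $U<1$, some index $j>J$ must have $p(u-j)>0$, so $u>J$. Since $U>0$, it follows that $a_J>0$. ∎

**Lemma 2.** *Consider a successful line-search run with uniform shifts on the lifted ramp, or any successful span run on the lifted chain. There are indices $0=\tau_0<\tau_1<\dots<\tau_{J/2}\le K$ such that each phase $I_m=\{\tau_{m-1},\dots,\tau_m-1\}$ contains an index $k$ with $|u(x_k)-2m|<3$.*

*For the chain, each phase $I_m$ also has a block that vanishes on $\mathcal V_{\tau_{m-1}}$, is closed at all iterates before $x_{\tau_m}$, and is open at $x_{\tau_m}$.*

*Proof.* On the ramp, the iterates remain on the line spanned by $\nabla u$. This unit vector is an eigenvector of the Hessian with eigenvalue $\phi''\ge0$. The curvature in $y_1$ is $-1$, so $B_t\succ0$ forces $\sigma_t>1$. Hence $0\le u(s_k)<2$. Success requires $u(x_K)>J$, and we take $\tau_m$ to be the first index with $u(x_k)\ge2m$.

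On the chain, call block $j$ *engaged* if $|u-j|<2$ and some block $i\ge\max\{0,j-2\}$ is open. If block $j$ is closed and not engaged, then $a_j$ and $U\omega(u-j)$ vanish nearby. Locally, $f$ then depends on $y_j$ only through $\frac12y_j^\top Ay_j$.

Let $k_j$ be the first index at which block $j$ is engaged, or $\infty$ if there is none. We claim that
$$\mathcal V_k\subseteq\{y_j=0\}\qquad\text{for }k\le\min\{k_j,K\}.\tag{4.2}$$
Suppose this holds up to some $k<k_j$. At $x_0,\dots,x_k$, block $j$ is zero and not engaged. Thus its component of $g_k$ vanishes. Because $D_t$ is diagonal, $B_t$ has no entries linking this block to other coordinates. The claim follows from (3.2).

Let $\tau_m$ be the first index at which some block $j\ge2m$ is open. Lemma 1 gives $\tau_{J/2}\le K$. For $m\ge1$, take such a block $j$ at index $\tau_m$. By (4.2), $k_j<\tau_m$.

At index $k_j$, some block $i\ge j-2\ge2m-2$ is open, so $k_j\ge\tau_{m-1}$. Also $i<2m$, because $k_j<\tau_m$. Therefore $j\in\{2m,2m+1\}$ and $|u(x_{k_j})-2m|<3$. Block $j$ has the three stated properties. ∎

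Divide the first $2HR$ phases into $2H$ groups of $R$ consecutive phases. Call a group *intact* if it lies within one epoch.

**Lemma 3.** *If a run as in Lemma 2 has at most $H$ epochs, then at least $H$ groups are intact. Each group contains two iterates whose $u$-coordinates differ by at least $R$.*

*Proof.* There are at most $H-1$ boundaries between epochs, and each splits at most one group. The iterates supplied by Lemma 2 in the first and last phases of a group differ in $u$ by more than $2(R-1)-6\ge R$. ∎

The next lemma shows that a block cannot be opened quickly when the shift is large.

**Lemma 4.** *In a successful span run on the lifted chain, suppose that a phase lies within one epoch, whose shift is $\sigma I$ with $\sigma\ge90h^2$. Then the phase has more than $h/9$ iterations.*

*Proof.* Let $j$ be the block supplied by Lemma 2, and put $Q=I+A/\sigma$. This block is closed throughout the phase and at the point where $B$ was formed. Near those points, $f-\frac12y_j^\top Ay_j$ depends on $y_j$ only through $b^\top y_j$. Writing a subscript $j$ for the block component, we obtain
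$$(\nabla f)_j\in Ay_j+\mathbb Rb,\qquad (Bs)_j\in\sigma Qs_j+\mathbb Rb,\qquad (B^{-1}s)_j\in(\sigma Q)^{-1}(s_j+\mathbb Rb).$$
By induction, after $l$ iterations of the phase, the block component of $\mathcal V_k$ lies in $\operatorname{span}\{Q^ib:-l\le i\le2l\}$.

Let $l\ge1$ be the length of the phase. At its end, $y_j=Q^{-l}w$ for a vector $w$ supported on the first $h+3l$ coordinates, because $Q$ is tridiagonal.

Put $\Lambda=\operatorname{diag}(2,2^2,\dots,2^{3h})$. Summing the norms of the three diagonals shows that $\|A\|$ and $\|\Lambda A\Lambda^{-1}\|$ are at most $45h^2\le\sigma/2$. Hence $\|Q\|\le2$ and $\|\Lambda Q^{-1}\Lambda^{-1}\|\le2$. It follows that
$$\tilde b^\top y_j\le2^{-2h}\|\Lambda y_j\|\le2^{l-2h}\|\Lambda w\|\le2^{4l-h}\|w\|\le2^{5l-h}\|y_j\|.$$
An open block has $\tilde b^\top y_j>\|y_j\|/16$. Thus $h<5l+4\le9l$. ∎

We can now prove the two lower bounds.

**Theorem 2.** *There is $c>0$, depending only on $\eta$, with the following property. Let $n\ge4$ and $1\le H\le cT$. Fix one of the three settings, and assume $n\ge T$ in setting (c). Then there is $f\in\mathcal F$ on which every successful line-search run in that setting with at most $H$ epochs satisfies*
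$$K\ge c\Big(\frac{\chi T^2}{H}+T^{4/3}\Big).$$

*Proof.* For the first term, use the lifted ramp in settings (a) and (b). In setting (c), use the lifted chain with $h=1$, which is permitted by (4.1). We may assume $K\le n^2J^2$, since otherwise the bound already holds.

The function values decrease, so Theorem 1(i) gives $\|z(x_k)\|^2\le4C_0J/M$. For $C_2\ge56C_0$, this implies
$$\|z(x_k)\|\le1,\qquad 14RN\|z(s_k)\|^2\le\frac1{n^2J^2}.$$
By Lemma 3, inequality (3.6) applies to every step in an intact group. Summing over those steps and using (3.1), we obtain
$$\frac{\bar\chi R}{16}\sum u(s_k)^2\le\frac{C_0J}{\eta}+1.$$
Lemma 3 also gives $\sum|u(s_k)|\ge HR$ over the same steps. By the Cauchy–Schwarz inequality and (4.1),
$$K\ge\frac{\bar\chi R\,(HR)^2}{16\,(C_0J/\eta+1)}=\Omega\Big(\frac{\chi T^2}{H}\Big).$$

In setting (c), this already dominates $T^{4/3}$. In settings (a) and (b), consider also
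$$f(x)=\phi(x_1)+J\cos(x_2/J^{1/3}).$$
For large $C_0$, it has gap at most $C_0J$ and an $L_0$-Lipschitz Hessian. The iterates stay on the first axis, and positive definiteness forces $\sigma_t>J^{1/3}$. Each step is therefore shorter than $2J^{-1/3}$. Success requires $x_1>J$, so $K\ge J^{4/3}/2$. We take whichever function gives the larger bound. ∎

**Corollary 1.** *Let $n\ge4$ and $T\ge1/c$, with $n\ge T$ in setting (c). In each setting there is $f\in\mathcal F$ on which every successful line-search run, with any number $H$ of epochs, has $K+nH\ge cnT$.*

*Proof.* The lift used for the first term of Theorem 2 does not depend on $H$. If $H>cT$, then $nH>cnT$. Otherwise $K\ge cnT^2/H\ge nT$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge T$ and $1\le H\le cT$, and fix setting (a) or (b). Then there is $f\in\mathcal F$ on which every successful span run in that setting with at most $H$ epochs satisfies*
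$$K\ge c\min\Big\{n,\ \sqrt{\frac{\chi T^3}{H}}\Big\}.$$

*Proof.* Use the lifted chain with
$$h=\Big\lfloor\min\Big\{\frac n{6J},\ \sqrt{\frac{\bar\chi R}{1440}}\Big\}\Big\rfloor.$$
By (4.1), $h\ge1$. The Hessian of (3.5) does not couple $z$ with $(v,y)$, and $\nabla q(0)=0$. Since the shifts are uniform, every iterate has $z=0$.

Theorem 1(ii) and Lemma 3 give $\sigma\ge\bar\chi R/16\ge90h^2$ in each intact group. Lemma 4 thus applies to at least $HR$ phases. Therefore $K\ge HRh/9\ge Jh/72$, and (4.1) gives the claim. ∎

**Remark 1.** After rescaling, every lift satisfies $\nabla^2f\succeq-\sqrt{L\epsilon}\,I$ on all of $\mathbb R^n$. The true $\alpha$BB shift is therefore small on every box. The factor $\chi$ comes from allowing the Hessian entries to vary independently.

It remains to show that these bounds are attained.

**Theorem 4.** *Let $f\in\mathcal F$, $1\le H\le T$ and $\chi\ge1$. Algorithm 1 finds an $\epsilon$-stationary point with at most $H$ Hessians. Its iteration counts are*
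$$O\Big(\frac{\chi T^2}{H}+T^{4/3}\Big)\ \text{ for LS},\qquad O\Big(\sqrt{\frac{\chi T^3}{H}}+T^{7/6}\Big)\ \text{ for HB}.$$
*For $\chi=n^{3/2}$, it produces a run in setting (a). For $\chi=n$, it produces a run in setting (b), with boxes chosen in hindsight. These are span runs, and those of LS are line-search runs when $\eta\le\frac12$.*

*Proof.* Each round starts within distance $R$ of $\hat x$. The estimates below show, step by step, that its path has length at most $R$. On the ball of radius $2R$ about $\hat x$, the definition of $\sigma$ gives
$$B\succeq\tfrac\sigma2I,\qquad -B\preceq\nabla^2f\preceq B,\qquad \|\nabla^2f-B\|\le2\sigma.\tag{4.3}$$
Also $\sigma\ge256$. Below, $\bar G$ denotes the average Hessian along the segment under consideration.

*Damped steps.* Since $\nabla f(x)^\top s=-\|s\|_B^2/\theta$, inequality (4.3) gives
$$f(x+s)-f(x)\le\tfrac12\nabla f(x)^\top s\le-\tfrac12\|s\|_B^2.$$
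This proves the Armijo condition. If $\theta=1$, then $\nabla f(x+s)=(\bar G-B)s$. If $\theta<1$, then $\|s\|=R$. Thus every nonfinal LS round has $\|s\|\ge1/(2\sigma)$, and decreases $f$ by at least $\|s\|/8\ge1/(16\sigma)$. A damped step of HB has $\|s\|_B>\frac14$, and decreases $f$ by at least $\max\{\frac1{32},\|s\|/8\}$.

*Heavy-ball rounds that reach $w^*$.* While $\|d_j\|_B\le\frac14$, we have $\|d_j\|\le(8\sigma)^{-1/2}$, and these steps have total length at most $1/\sqrt2$. The average of $\nabla f(w_0),\dots,\nabla f(w_{m-1})$ is $-Bd_m/m$. Taylor expansion at $\bar w$ shows that this average is within $\frac12\max_i\|w_i-\bar w\|^2\le\frac14$ of $\nabla f(\bar w)$. Therefore
$$\|\nabla f(w^*)\|\le\frac14+\frac{\|(\bar G-B)d_m\|}{m}\le\frac14+\frac1{\sqrt2}<1,$$
and the algorithm stops.

*Other heavy-ball rounds.* Suppose that the threshold is first exceeded by $d_{i+1}$, where $i\ge1$. From $d_{i+1}=2d_i-d_{i-1}-B^{-1}\bar Gd_i$ and (4.3), we get $\|d_{i+1}\|_B\le1$. The path of the round, including a possible return to $w_i$, thus has length at most $1/\sqrt2+2\sqrt{2/\sigma}<1$.

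Since $\nabla f(w_j)=B(d_j-d_{j+1})$, the trapezoidal rule gives
$$f(w_j)-f(w_{j-1})\le\tfrac12(d_{j-1}-d_{j+1})^\top Bd_j+\tfrac1{12}\|d_j\|^3\qquad(1\le j\le i).$$
By (4.3),
$$f(w_{i+1})-f(w_i)\le d_i^\top Bd_{i+1}-\tfrac12\|d_{i+1}\|_B^2.$$
Adding twice the sum of the first inequalities to the second yields
$$f(w_i)+f(w_{i+1})-2f(w_0)\le-\tfrac12\|d_{i+1}\|_B^2+\tfrac16\sum_{j\le i}\|d_j\|^3\le-\frac1{32}+\frac1{48\sigma}\le-\frac1{64}.$$
The round therefore decreases $f$ by at least $1/128$.

*Counting.* In both variants, every nonfinal round decreases $f$ by at least $1/128$ of its path length. These lengths sum to at most $128T=HR$. Each refresh after the first requires a path longer than $R$, so there are at most $H$ refreshes.

At $\hat x$, a suitably signed step of length $2\ell$ along a least eigenvector would decrease $f$ by at least $\frac23\ell^3$. Hence $\ell\le(3T/2)^{1/3}$, and every shift is at most some $\bar\sigma=O(T^{1/3}+\chi T/H)$. Variant LS has at most $16\bar\sigma T+1$ rounds. Variant HB has at most $128T+1$ rounds, each of $O(\sqrt{\bar\sigma})$ iterations. This gives the stated counts.

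*Validity of the shift.* The path of an epoch has length at most $2R$, so it lies in the cube of half-side $2R$ about $\hat x$. On that cube, each Hessian entry differs from its value at $\hat x$ by at most $2R\sqrt n$. Every member of the interval Hessian is then within $2Rn^{3/2}$ of $\nabla^2f(\hat x)$ in norm. Thus $\sigma I$ is valid when $\chi=n^{3/2}$.

The smallest box containing the epoch has diameter at most $\big\|\sum_k|s_k|\big\|\le2R$, with absolute values taken entrywise. The same argument shows that $\sigma I$ is valid on this box when $\chi=n$. ∎

## 5. Comparison with Competing Algorithms

The table collects the worst-case bounds. The interval rows describe the best possible choices within each class, and assume $n\ge4$, $1\le H\le cT$ and $\eta\le\frac12$. The last two rows also assume that the displayed count is at most $n$.

| Method | Gradients with $H$ Hessians | Cost $K+nH$ |
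|---|---|---|
| Cubic Newton [3] | no reuse | $O(nT)$ |
| Lazy Newton [4] | — | $O(\sqrt n\,T+n)$ |
| Adil et al. [5] | $\tilde O(T^{3/2}H^{-1/2})$ | $\tilde O(n^{1/3}T+n)$ |
| Interval line search, (a) | $\Theta(n^{3/2}T^2/H+T^{4/3})$ | $\Omega(nT)$ |
| Interval line search, (b), or (c) with $n\ge T$ | $\Theta(nT^2/H+T^{4/3})$ | $\Omega(nT)$ |
| Interval span runs, (a) | $\Theta(n^{3/4}T^{3/2}H^{-1/2})$ | — |
| Interval span runs, (b) | $\Theta(n^{1/2}T^{3/2}H^{-1/2})$ | — |

Algorithm 1 gives the most direct comparison. With $\chi=1$, its shift need not convexify the interval Hessian, but the counts in Theorem 4 still hold and are independent of $n$. The dimension enters only when interval validity is required.

## 6. Conclusion

Better interval-size rules and sharper eigenvalue bounds cannot make line-search methods of the INTHOP type competitive with lazy Newton in the worst case. With a Hessian priced at $n$ gradients, their cost is at least of the order that cubic Newton achieves without any reuse. With uniform shifts and sufficiently large dimension, long steps and momentum reduce the factor $\chi$ to $\sqrt\chi$, and no further.

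These are worst-case results with unoptimized constants, and they do not contradict the experiments in [1]. The lifts have Hessian norms that grow polynomially in $n$ and $T$. The bounds do not cover nondiagonal shifts, solves with a less strongly shifted Hessian, or spectral enclosures that preserve dependence between entries [9, 10]. The last of these is a natural route to improvement. It remains open whether a rule that fixes each box in advance, without knowing the future path, can attain $\chi=n$.

## Appendix A. Proofs

**Existence of $S$.** Choose an independent uniform sign for each multiset $\{i,j,l\}$. For three fixed unit vectors, the value of $S$ is a sum of independent signs whose squared coefficients total at most $6/N$. By Hoeffding's inequality, its absolute value exceeds $11$ with probability at most $2e^{-121N/12}$.

The unit sphere has a $\frac16$-net of at most $13^N$ points. Since $2\cdot13^{3N}e^{-121N/12}<1$, some choice of signs has absolute value at most $11$ on all triples from this net. Approximating each argument by a net point gives $\|S\|\le11+\frac12\|S\|$. ∎

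**Proof of Theorem 1(i).** Put $\varrho=1+NJ$. The second term of $q$ is $\varrho^3q_0(z/\varrho)$, where $q_0(z)=\frac16\Psi(2-\|z\|^2)S(z,z,z)$. The second and third derivatives of $q_0$ are bounded by an absolute constant $C$. Hence $\nabla^2q$ is $C$-Lipschitz, and $\nabla^2q\succeq(M-C\varrho)I\succeq\frac M2I$ for large $C_2$. Also $q(0)=0$ and $\nabla q(0)=0$. The assertions follow because $x\mapsto(v,z,y)$ is orthogonal and $\|e\|=1$. ∎

**Proof of Theorem 1(ii).** Define affine functions
$$\psi_{ij}(x)=\frac12\sum_lS_{ijl}\,z_l(x-\hat x).$$
Each of the $2N$ coordinates of $(x',x'')$ has coefficient $\pm1/(2\sqrt{2N})$. If $w$ is the sum of the corresponding side lengths of $X$, the range of every $\psi_{ij}$ is an interval containing $0$, of length $w/(2\sqrt{2N})$.

This length is at least $r:=\bar\chi R/(2N)$. Indeed, in settings (b) and (c), $R\le w/\sqrt{2N}$. In setting (a), a cube of side $\delta$ has $R\le\sqrt2\,\delta$ and $w=2N\delta$.

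Shrink $X$ toward $\hat x$ until the common length is exactly $r$. The shift remains valid. On the smaller box, $\|z\|\le1+2\sqrt N\,r\le1+NJ$, so the cutoff in (3.5) equals one.

Write $i'$ and $i''$ for the indices of $x_i'$ and $x_i''$. On the smaller box, the entries of $\nabla^2f(x)-\nabla^2f(\hat x)$ are
$$\psi_{ij}(x)\ \text{ at }(i',j'),(i'',j''),\qquad -\psi_{ij}(x)\ \text{ at }(i',j''),(i'',j'),$$
up to an error of at most $C_0$ contributed by $F$.

Fix $s$, and put $v=v(s)$ and $z=z(s)$. We form a symmetric matrix $E$ from these entry differences. If $v_iv_j\ge0$, evaluate the first two at a minimizer of $\psi_{ij}$ and the other two at a maximizer. If $v_iv_j<0$, exchange the two points. Set all other entries of $E$ to zero. Then $\nabla^2f(\hat x)+E$ belongs to the interval Hessian, so $B+E\succeq0$.

Since $r\ge4C_0$, all entries of $E$ have absolute value at most $\frac54r$. For $\bar s=(v,v,0)/\sqrt2$,
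$$\bar s^\top E\bar s\le\frac12\sum_{i,j}|v_iv_j|(-2r+4C_0)\le-\frac r2\|v\|_1^2.$$
The first $2N$ coordinates of $s-\bar s$ are $(z,-z)/\sqrt2$. Consequently,
$$s^\top Bs\ge-s^\top Es\ge r\Big(\tfrac12\|v\|_1^2-5\|v\|_1\|z\|_1-\tfrac52\|z\|_1^2\Big)\ge r\Big(\tfrac14\|v\|_1^2-28\|z\|_1^2\Big).\tag{A.1}$$

In settings (b) and (c), we have $r=R/2$, $\|v\|_1^2\ge Nu(s)^2$ and $\|z\|_1^2\le N\|z\|^2$. This proves (3.6) in those settings.

If $D=\sigma I$, apply (A.1) to the unit vector with $v=(1,\dots,1)/\sqrt N$, $z=0$ and $y=0$. It gives $\sigma+C_0\ge rN/4=\bar\chi R/8$. Since $R\ge32C_0$ and $\nabla^2f\succeq-C_0I$, we obtain
$$\sigma\ge\frac{\bar\chi R}{16},\qquad B\succeq\Big(\frac{\bar\chi R}8-2C_0\Big)I\succeq\frac{\bar\chi R}{16}I.$$
As $|u(s)|\le\|s\|$, this also proves (3.6) in setting (a). ∎
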